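\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tm}{\tilde{\mu}}

\begin{document}

\title{Short proof of the critical saturation value for adaptive filter with clipped output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output of an adaptive filter is often clipped by the device that it drives. Miyoshi described a long least-mean-square filter with clipped output by two macroscopic differential equations and found, partly by numerical calculation, that mean-square stability is lost at a critical saturation value. In this paper, we give a short and complete proof of this result for the same equations, valid for every step size, noise level, and initial condition. We split the coefficient vector into components parallel and orthogonal to the unknown system. The critical value, the divergence below it, and the limiting mean-square error then follow from three differential inequalities. Above the critical value, Dulac's criterion leads to convergence to a unique steady state. The critical case itself is also settled.
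\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{oise} control, echo cancellation, and system identification commonly rely on filters adapted by the least-mean-square (LMS) algorithm \cite{Haykin,Sayed}. The amplifiers and loudspeakers in such systems have a limited range. A basic question is how narrow this range can be before adaptation becomes unstable.

Costa {\it et al.} \cite{Costa} studied an error-function saturation at the filter output for small step sizes and found a power threshold. Miyoshi \cite{Miyoshi} studied clipping at a level $S$ for arbitrary step sizes by a statistical-mechanical method. He derived differential equations for two macroscopic variables and concluded that there is a critical value $S_C$, for which he gave a formula. Above $S_C$, the mean-square error (MSE) and the mean-square deviation (MSD) converge. Below it, the MSD diverges while the MSE tends to a quadratic function of $S$. As stated in \cite{Miyoshi}, both the convergence and the divergence of the MSD rest on numerical evidence. The formulas are then obtained by assuming the divergence and truncating power series. We know of no earlier complete proof.

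Equations of the same kind are standard in the theory of online learning \cite{Saad}. Ben Arous {\it et al.} \cite{BenArous} proved limit theorems that justify such equations for independent samples. Collins-Woodfin {\it et al.} \cite{Collins} did so for generalized linear models and obtained convergence results under upper bounds on the step size. The coordinates that we use, an overlap and a squared orthogonal norm, appear in \cite{BenArous} and in Rangriz's analysis of single-layer networks \cite{Rangriz}. Our other tools are Bussgang's argument for Gaussian correlations \cite{Bussgang} and textbook facts on planar differential equations \cite{Perko}.

This paper makes the following contributions.
\begin{itemize}
\item We obtain $S_C$ and the behavior for $S\le S_C$ from three differential inequalities, (\ref{eq:xbound}), (\ref{eq:qbound}), and (\ref{eq:ratio}). No double integral, series expansion, or numerical calculation is needed.
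\item For $S>S_C$, we prove that all solutions converge to one steady state, however large the step size. The key observation is that the reciprocal of the squared orthogonal norm is a Dulac function, which is checked by completing a square.
\item We show that $S=S_C$ belongs to the unstable side, and that the steady-state MSE and MSD for $S>S_C$ increase strictly with the step size.
\end{itemize}
As in \cite{Miyoshi}, the results concern the macroscopic equations. The long-filter assumptions that lead to these equations are part of the model.

Section \ref{sec:model} recalls the model, and Sec.~\ref{sec:analysis} puts its equations in a simple form. Section \ref{sec:results} states and proves the theorem, and Sec.~\ref{sec:conclusions} concludes. Three short calculations are given in the appendices.

{\it Notation:} Bold letters are column vectors, $\av{\cdot}$ is an expectation, and $1_A$ is the indicator of an event $A$. The variable $Z$ is standard Gaussian with density $\varphi$. A prime means $\dd/\dd q$ and a dot means $\dd/\dd\tau$, where $q$ and $\tau$ are defined in Sec.~\ref{sec:analysis}.

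\section{Model}\label{sec:model}
We use the model of \cite{Miyoshi}. An unknown system $\bm g\in\mathbb R^N$ and an adaptive filter $\bm w(n)\in\mathbb R^N$ receive the same tap input vector $\bm u(n)$. Its entries are independent, with mean zero and variance $\rho^2/N$. The outputs are $d=\bm g^\top\bm u$ and $y=\bm w^\top\bm u$. The clipping function, error, and LMS update are
\begin{align}
f(y)&=\max\{-S,\min\{y,S\}\},\\
e&=d-f(y)+\xi,\\
\bm w(n+1)&=\bm w(n)+\mu e(n)\bm u(n),\label{eq:lms}
\end{align}
where $\xi$ is independent noise with mean zero and variance $\sigma_\xi^2$. Put
\begin{equation}
\sigma_g^2=\frac{\bm g^\top\bm g}{N},\qquad
r=\frac{\bm g^\top\bm w}{N},\qquad
Q=\frac{\bm w^\top\bm w}{N}.
\end{equation}
By the Cauchy--Schwarz inequality, $r^2\le\sigma_g^2Q$. We call such pairs $(r,Q)$ admissible. The angle $\theta$ between $\bm g$ and $\bm w$ satisfies $\cos\theta=r/(\sigma_g\sqrt Q)$. The normalized MSD is
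\begin{equation}
\frac1N\|\bm g-\bm w\|_2^2=\sigma_g^2-2r+Q\ge(\sqrt Q-\sigma_g)^2,\label{eq:msd}
\end{equation}
so it diverges whenever $Q$ does.

By (\ref{eq:lms}), one update changes $Nr$ by $\mu ed$ and $NQ$ by $2\mu ey+\mu^2e^2\|\bm u\|_2^2$. In the long-filter model, $N\to\infty$ with $\rho$ and $\sigma_g$ fixed, and time is $t=n/N$. The correlation between $\bm w$ and $\bm u$ is neglected, $\|\bm u\|_2^2$ is replaced by $\rho^2$, and $(d,y)$ is taken to be a centered Gaussian pair with
\begin{equation}
\av{d^2}=\rho^2\sigma_g^2,\quad \av{dy}=\rho^2r,\quad \av{y^2}=\rho^2Q.\label{eq:cov}
\end{equation}
Replacing the increments by their means (self-averaging) gives the macroscopic equations
\begin{equation}
\frac{\dd r}{\dd t}=\mu\av{ed},\qquad
\frac{\dd Q}{\dd t}=2\mu\av{ey}+\mu^2\rho^2\av{e^2}.\label{eq:macro}
\end{equation}
Everything below is deduced from (\ref{eq:macro}) without further approximation.

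\section{Analysis}\label{sec:analysis}
Define the constants and the rescaled time
\begin{equation}
a=\rho\sigma_g,\quad b=S\sqrt{2/\pi},\quad \tm=\rho^2\mu,\quad \tau=\tm t,
\end{equation}
and the variables
\begin{equation}
x=\rho r/\sigma_g,\qquad q=\rho^2Q,\qquad z=q-x^2.
\end{equation}
Up to scale, $x$ is the component of $\bm w$ along $\bm g$, and $z$ is the squared norm of the orthogonal component. The admissible states form the half-plane $z\ge0$, and $\cos\theta=x/\sqrt q$.

For $q>0$, let $k=S/\sqrt q$ and
\begin{gather}
h(q)=\av{1_{|Z|<k}},\qquad \gamma(q)=\av{Z^21_{|Z|<k}},\\
F(q)=\av{f(y)^2}=q\gamma+S^2(1-h).\label{eq:F}
\end{gather}
Appendix \ref{app:gauss} shows that
\begin{gather}
\av{yf(y)}=qh,\qquad \av{df(y)}=axh,\label{eq:means}\\
2qh'=-(h-\gamma)<0,\qquad F'=\gamma>0,\label{eq:der}\\
\sqrt q\,h=b\int_0^1\exp(-k^2v^2/2)\,\dd v.\label{eq:gain}
\end{gather}
Equation (\ref{eq:gain}) gives the fact that determines the critical value:
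\begin{equation}
\sqrt q\,h(q)\ \text{ increases strictly from $0$ to $b$}\label{eq:key}
\end{equation}
as $q$ goes from $0$ to $\infty$.

By (\ref{eq:means}), the MSE is
\begin{equation}
E=\av{e^2}=\sigma_\xi^2+a^2-2axh+F,\label{eq:E}
\end{equation}
and (\ref{eq:macro}) becomes
\begin{align}
\dot x&=a-xh,\label{eq:x}\\
\dot q&=2(ax-qh)+\tm E.\label{eq:q}
\end{align}
These are the equations of \cite{Miyoshi} in rescaled variables. There, $h$ is written out as $\operatorname{erf}(S/\sqrt{2q})$ and $F$ as $S^2+(q-S^2)h-2qk\varphi(k)$. Subtracting $2x\dot x$ from (\ref{eq:q}), we obtain
\begin{equation}
\dot z=\tm E-2zh.\label{eq:z}
\end{equation}
Finally, $|f|\le S$ implies $|d|-S\le|d-f(y)|\le|d|+S$. Hence, throughout $z\ge0$,
\begin{equation}
0<E_-\le E\le E_+,\label{eq:Ebound}
\end{equation}
where $E_-=\av{\max\{a|Z|-S,0\}^2}$ and $E_+=\sigma_\xi^2+(a+S)^2$ are constants.

\section{Results and Discussion}\label{sec:results}
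\begin{theorem}
Let $\sigma_g,\rho,\mu,S>0$ and $\sigma_\xi^2\ge0$, and put
\begin{equation}
S_C=\sigma_g\rho\sqrt{\pi/2}.
\end{equation}
For every admissible initial condition, (\ref{eq:macro}) has a unique solution, which exists and is admissible for all $t\ge0$.
\begin{enumerate}
\item[(i)] If $S>S_C$, there is exactly one admissible steady state, and the solution converges to it. Thus the MSE and normalized MSD converge. Their limits do not depend on the initial condition and are strictly increasing in $\mu$.
\item[(ii)] If $S\le S_C$, then as $t\to\infty$, $Q$ and the normalized MSD tend to infinity, $\cos\theta\to1$, and
\begin{gather}
\av{e^2}\to S^2-2\sigma_g\rho\sqrt{\tfrac2\pi}\,S+\sigma_g^2\rho^2+\sigma_\xi^2,\label{eq:limit}\\
\frac{\dd\sqrt Q}{\dd t}\to\mu\rho\sqrt{\tfrac2\pi}\,(S_C-S).\label{eq:rate}
\end{gather}
\item[(iii)] As $S\downarrow S_C$, the steady-state values of $Q$ and the normalized MSD tend to infinity, and that of $\cos\theta$ tends to $1$.
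\end{enumerate}
\end{theorem}

The four subsections below prove the theorem.\footnote{The degenerate parameter values are immediate. If $S=0$, then $h=F=0$, so $\dot x=a$ and $\dot z=\tm(a^2+\sigma_\xi^2)$, and (ii) holds. If $\sigma_g=0<S$, then $r=0$ and (\ref{eq:q}) is a scalar equation. Its solutions are monotone and, by (\ref{eq:qbound}), bounded, so they converge.} Note that $a/b=S_C/S$, so $S>S_C$ means $b>a$.

\subsection{Existence of learning curves}
As $q\downarrow0$, we have $h\to1$, $h'=-k^3\varphi(k)/S^2\to0$, $F\to0$, and $F'\to1$. Setting $h=1$ and $F=q$ for $q\le0$ therefore makes (\ref{eq:x}) and (\ref{eq:z}) a $C^1$ system on the $(x,z)$ plane. It has unique local solutions.

On the line $z=0$ we have $\dot z=\tm E>0$, so no solution leaves $z\ge0$. In this half-plane, (\ref{eq:key}) gives
\begin{equation}
|\dot x-a|=|x|h\le\sqrt q\,h<b,\label{eq:xbound}
\end{equation}
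and (\ref{eq:Ebound}) gives $\tm E_--2z\le\dot z\le\tm E_+$. Thus $x$ and $z$ grow at most linearly, the solution exists for all $\tau\ge0$, and
\begin{equation}
z(\tau)\ge\tfrac12\tm E_-\bigl(1-\exp(-2\tau)\bigr).\label{eq:zbound}
\end{equation}

\subsection{Steady-state analysis when $S>S_C$}
From (\ref{eq:q}),
\begin{equation}
\dot q\le2\sqrt q\,(a-\sqrt q\,h)+\tm E_+.\label{eq:qbound}
\end{equation}
Since $\sqrt q\,h\to b>a$, the right-hand side is negative for all large $q$. Hence $q$ is bounded, and so is the normalized MSD. By (\ref{eq:zbound}), the solution stays in a compact subset of the open half-plane $z>0$ for $\tau\ge1$.

To pass from boundedness to convergence, we use three standard facts about a $C^1$ vector field $\bm v$ on an open half-plane \cite[Chs.~2 and 3]{Perko}.
\begin{itemize}
\item {\it Poincar\'e--Bendixson theorem:} If a forward orbit stays in a compact set, its $\omega$-limit set either contains a steady state or is a periodic orbit.
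\item {\it Dulac's criterion:} If $\operatorname{div}(B\bm v)<0$ everywhere for some $C^1$ function $B$, there is no periodic orbit.
\item {\it Linearized stability:} A steady state whose Jacobian has negative trace and positive determinant attracts a neighborhood of itself.
\end{itemize}

We take $B=1/z$. Appendix \ref{app:dulac} shows that, for $z>0$,
\begin{equation}
\frac{\partial}{\partial x}\Bigl(\frac{\dot x}{z}\Bigr)
+\frac{\partial}{\partial z}\Bigl(\frac{\dot z}{z}\Bigr)
\le-\frac{\gamma}{z}<0.\label{eq:dulac}
\end{equation}
There is therefore no periodic orbit, and the $\omega$-limit set of the solution contains a steady state. At a steady state, the left-hand side of (\ref{eq:dulac}) is the trace of the Jacobian divided by $z$, so the trace is negative. It remains to show that the steady state is unique and that the determinant is positive.

The curve $\dot x=0$ is $x=a/h(q)$. By (\ref{eq:key}), its admissible part is $q\ge q_0$, where $\sqrt{q_0}\,h(q_0)=a$. On this curve, $E=\sigma_\xi^2-a^2+F$, and $\dot q$ equals
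\begin{equation}
R(q)=2\Bigl(\frac{a^2}{h}-qh\Bigr)+\tm(\sigma_\xi^2-a^2+F).\label{eq:R}
\end{equation}
The admissible steady states correspond to the zeros of $R$ on $[q_0,\infty)$. Appendix \ref{app:R} shows that
\begin{equation}
R'/\gamma\ \text{ is decreasing on }[q_0,\infty).\label{eq:mono}
\end{equation}
Thus, once $R'$ is negative, it stays negative. Since $R(q_0)=\tm E>0$, the derivative is negative somewhere before the first zero $q_*$. Consequently, $q_*$ is the only zero, $R'(q_*)<0$, and $R<0$ beyond $q_*$.

The Jacobian determinant at a steady state does not depend on the coordinates. In the coordinates $(x,q)$, the curve $\dot x=0$ has slope $\dd x/\dd q=-\partial_q\dot x/\partial_x\dot x$. The determinant is therefore
\begin{equation}
\partial_x\dot x\,\partial_q\dot q-\partial_q\dot x\,\partial_x\dot q
=(\partial_x\dot x)R'(q_*)=-hR'(q_*)>0.
\end{equation}
Hence the steady state attracts a neighborhood of itself. It lies in the $\omega$-limit set, so the solution enters this neighborhood and converges.

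Increasing $\mu$ leaves $q_0$ fixed and strictly increases $R$ on $[q_0,\infty)$, because the coefficient of $\tm$ in (\ref{eq:R}) is $E>0$. Thus $q_*$ strictly increases. On the curve $\dot x=0$, the MSE is $\sigma_\xi^2-a^2+F$, and $\rho^2$ times the normalized MSD is
\begin{equation}
(x-a)^2+z=a^2\Bigl(\frac1h-1\Bigr)^2+\frac{qh^2-a^2}{h^2}.
\end{equation}
Both increase strictly with $q\ge q_0$ by (\ref{eq:der}) and (\ref{eq:key}). This proves (i).

\subsection{Asymptotic analysis when $S\le S_C$}
Now $a\ge b$, so $\dot x>0$ by (\ref{eq:xbound}). Suppose that $|x|\le c$ for all $\tau$. Since $h$ is decreasing, (\ref{eq:key}) gives
\begin{equation}
xh(q)\le|x|h(x^2)\le ch(c^2)<b\le a.
\end{equation}
Then $\dot x\ge a-ch(c^2)>0$ for all $\tau$, which contradicts boundedness. Therefore $x\to\infty$, and $Q$ and the normalized MSD diverge.

Once $x>0$, (\ref{eq:x}) and (\ref{eq:z}) yield
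\begin{equation}
x\,\frac{\dd}{\dd\tau}\Bigl(\frac zx\Bigr)
=\tm E-zh-a\frac zx\le\tm E_+-a\frac zx.\label{eq:ratio}
\end{equation}
The ratio $z/x$ decreases whenever it exceeds $\tm E_+/a$, so it remains bounded as $\tau\to\infty$. Hence
\begin{equation}
\cos\theta=(1+z/x^2)^{-1/2}\to1.
\end{equation}
It follows that $xh=\sqrt q\,h\cos\theta\to b$. Also, $F=\av{\min\{qZ^2,S^2\}}\to S^2$ by bounded convergence. Equation (\ref{eq:E}) now gives $E\to\sigma_\xi^2+a^2-2ab+S^2$, which is (\ref{eq:limit}). Finally, (\ref{eq:q}) gives
\begin{equation}
\frac{\dd\sqrt q}{\dd\tau}=a\cos\theta-\sqrt q\,h+\frac{\tm E}{2\sqrt q}\to a-b,
\end{equation}
which is (\ref{eq:rate}). This proves (ii).

The limit (\ref{eq:limit}) does not involve $\mu$. Its least value is $\sigma_\xi^2+a^2(1-2/\pi)$, attained at $S=a\sqrt{2/\pi}$, as found in \cite{Miyoshi}.

\subsection{Approach to the critical value $S_C$}
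For $S>S_C$, the steady state satisfies $a=xh=\sqrt q\,h\cos\theta$. Dividing by $b$ and using (\ref{eq:gain}), we obtain
\begin{equation}
\frac{S_C}{S}=\cos\theta\int_0^1\exp(-k^2v^2/2)\,\dd v.
\end{equation}
Both factors on the right lie in $(0,1]$, so both tend to $1$ as $S\downarrow S_C$. Thus $\cos\theta\to1$ and $k\to0$. Hence $q=S^2/k^2\to\infty$, and the normalized MSD diverges by (\ref{eq:msd}). This proves (iii) and completes the proof. \hfill$\blacksquare$

\section{Conclusions}\label{sec:conclusions}
We proved that the macroscopic equations of the clipped LMS filter are mean-square stable exactly when $S>\sigma_g\rho\sqrt{\pi/2}$, for every step size. The reason for this value is simple. The part of the clipped output that is linearly correlated with $y$ has root-mean-square amplitude $\sqrt q\,h$, which is always below $S\sqrt{2/\pi}$. The update can come to rest only if this amplitude reaches $\sigma_g\rho$, the amplitude of the desired signal. The justification of the long-filter model for a tapped delay line and the behavior at finite $N$ are separate questions, which we have not addressed.

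\appendices
\section{Derivation of (\ref{eq:means})--(\ref{eq:gain})}\label{app:gauss}
Since $\dd\varphi/\dd v=-v\varphi(v)$, integration by parts gives
\begin{equation}
h-\gamma=2k\varphi(k)=k\av{|Z|1_{|Z|\ge k}}.\label{eq:tail}
\end{equation}
Writing $y=\sqrt q\,Z$, we obtain $\av{yf(y)}=q\gamma+q(h-\gamma)=qh$. By (\ref{eq:cov}), $\av{dy}=ax$. The centered Gaussian variable $d-(ax/q)y$ is thus uncorrelated with $y$, and hence independent of it. Therefore $\av{df(y)}=(ax/q)\av{yf(y)}=axh$, which is Bussgang's identity \cite{Bussgang}.

Differentiating $h=2\int_0^k\varphi(v)\,\dd v$ with $k'=-k/(2q)$ gives $2qh'=-2k\varphi(k)=-(h-\gamma)$. Differentiating $F=\av{\min\{qZ^2,S^2\}}$ under the expectation gives $F'=\gamma$; the difference quotients are dominated by $Z^2$. Finally, $h=2k\int_0^1\varphi(kv)\,\dd v$ and $k\sqrt q=S$ give (\ref{eq:gain}).

\section{Derivation of (\ref{eq:dulac})}\label{app:dulac}
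We use the coordinates $(x,z)$, with $q=x^2+z$. By (\ref{eq:x}) and (\ref{eq:z}), the left-hand side of (\ref{eq:dulac}) equals
\begin{equation}
-\frac{h+2x^2h'+2zh'}{z}-\tm\,\frac{E-z\,\partial_zE}{z^2}.
\end{equation}
The first term is $-\gamma/z$ by (\ref{eq:der}). It therefore suffices to prove $E-z\,\partial_zE\ge0$.

From (\ref{eq:der}) and (\ref{eq:E}), $\partial_zE=\gamma+ax(h-\gamma)/q$. Put $\lambda=z/q\in(0,1]$ and $\beta=1+\lambda/2$. Using (\ref{eq:F}), we obtain
\begin{align}
E-z\,\partial_zE={}&\sigma_\xi^2+a^2-2ax\bigl[\gamma+\beta(h-\gamma)\bigr]\nonumber\\
&+x^2\gamma+qk^2(1-h).\label{eq:diff}
\end{align}
Let $\psi=Z$ if $|Z|<k$, and $\psi=\beta k\operatorname{sgn}Z$ otherwise. By (\ref{eq:tail}),
\begin{equation}
\av{Z\psi}=\gamma+\beta(h-\gamma),\quad
\av{\psi^2}=\gamma+\beta^2k^2(1-h).
\end{equation}
Hence (\ref{eq:diff}) can be written as
\begin{align}
E-z\,\partial_zE={}&\sigma_\xi^2+\av{(aZ-x\psi)^2}\nonumber\\
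&+(q-x^2\beta^2)k^2(1-h).
\end{align}
Every term is nonnegative, because
\begin{equation}
1-\frac{x^2\beta^2}{q}=1-(1-\lambda)\Bigl(1+\frac\lambda2\Bigr)^2=\frac{\lambda^2(3+\lambda)}{4}.
\end{equation}

\section{Derivation of (\ref{eq:mono})}\label{app:R}
Differentiating (\ref{eq:R}) and using (\ref{eq:der}), we obtain
\begin{equation}
\frac{R'}{\gamma}=\tm-2-\Bigl(1-\frac{a^2}{qh^2}\Bigr)\frac{h-\gamma}{\gamma}.
\end{equation}
The factor in parentheses is nonnegative and increasing for $q\ge q_0$ by (\ref{eq:key}). The positive factor $(h-\gamma)/\gamma$ also increases with $q$. Indeed, by (\ref{eq:tail}) its reciprocal is
\begin{equation}
\frac{\int_0^kv^2\varphi(v)\,\dd v}{k\varphi(k)}
=k^2\int_0^1v^2\exp\Bigl(\frac{k^2(1-v^2)}{2}\Bigr)\dd v,
\end{equation}
which increases with $k=S/\sqrt q$. This proves (\ref{eq:mono}).

\begin{thebibliography}{10}
\bibitem{Haykin}
S.~Haykin, \emph{Adaptive Filter Theory}, 4th ed. Prentice Hall, 2002.

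\bibitem{Sayed}
A.~H. Sayed, \emph{Fundamentals of Adaptive Filtering}. Wiley, 2003.

\bibitem{Costa}
M.~H. Costa, J.~C.~M. Bermudez, and N.~J. Bershad, ``Stochastic analysis of the LMS algorithm with a saturation nonlinearity following the adaptive filter output,'' \emph{IEEE Trans. Signal Process.}, vol.~49, no.~7, pp.~1370--1387, 2001.

\bibitem{Miyoshi}
S.~Miyoshi, ``Statistical-mechanical analysis of adaptive filter with clipping saturation-type nonlinearity,'' arXiv:2110.06517, 2021.

\bibitem{Saad}
D.~Saad and S.~A. Solla, ``On-line learning in soft committee machines,'' \emph{Phys. Rev. E}, vol.~52, pp.~4225--4243, 1995.

\bibitem{BenArous}
G.~Ben Arous, R.~Gheissari, and A.~Jagannath, ``High-dimensional limit theorems for SGD: Effective dynamics and critical scaling,'' arXiv:2206.04030, 2022.

\bibitem{Collins}
E.~Collins-Woodfin, C.~Paquette, E.~Paquette, and I.~Seroussi, ``Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models,'' arXiv:2308.08977, 2023.

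\bibitem{Rangriz}
P.~Rangriz, ``Limit theorems for stochastic gradient descent in high-dimensional single-layer networks,'' arXiv:2511.02258, 2025.

\bibitem{Bussgang}
J.~J. Bussgang, ``Crosscorrelation functions of amplitude-distorted Gaussian signals,'' MIT Research Laboratory of Electronics, Tech. Rep. 216, 1952.

\bibitem{Perko}
L.~Perko, \emph{Differential Equations and Dynamical Systems}, 3rd ed. Springer, 2001.
\end{thebibliography}

\end{document}
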